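\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\textsc{Gap}}

\title{On Optimal Provable Attacks for Convex Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A provable attack on a classifier either finds an adversarial example within distance $\gamma\delta$ of a given input, or certifies that there is none within distance $\delta$. Awasthi, Dutta and Vijayaraghavan achieved $\gamma=O(\sqrt{\log n})$ for quadratic classifiers on $\R^n$ and asked for such guarantees for neural networks. For arbitrary networks, no finite $\gamma$ is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

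We determine the optimal exponent for input-convex networks of any width and any fixed depth. The best polynomial time factor is (a) $n^{1/4\pm o(1)}$ for $\ell_2$ perturbations, and (b) $n^{1/3\pm o(1)}$ for $\ell_\infty$ perturbations under a checkable flatness condition, which holds for two-layer networks with bounded integer weights. The upper bounds come from a deterministic algorithm that tries a short list of directions. The matching lower bounds assume only the randomized Exponential Time Hypothesis. They hold for one ReLU layer with weights in $\{0,\pm1\}$ followed by max-pooling. Without pooling, $n^{1/4}$ remains optimal for $\ell_2$ under the planted clique conjecture.
\end{abstract}

\section{Introduction}

A classifier is robust at an input if no small perturbation changes its prediction there. For neural networks this property is examined from two sides. Attacks search for a bad perturbation, and verifiers try to rule one out. Typically neither proves anything when it fails.

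Awasthi, Dutta and Vijayaraghavan~\cite{ADV} proposed a guarantee that joins the two. Given a classifier $\mathrm{sgn}(f)$, an input $x\in\R^n$ with $f(x)<0$ and a budget $\delta$, one must find $\hat z$ with
\begin{equation}\label{eq:goal}
\|\hat z\|\le\gamma\delta\qquad\text{and}\qquad f(x+\hat z)\ \ge\ \max_{\|z\|\le\delta}f(x+z).
\end{equation}
If $f(x+\hat z)\ge0$, this is an adversarial example. Otherwise $x$ is certified at radius $\delta$. For $\ell_\infty$ perturbations they obtained $\gamma=O(\sqrt{\log n})$ when $f$ is quadratic. They also designed a semidefinite programming (SDP) attack for two-layer ReLU networks. They left open a guarantee based on an explicit property of the network, as well as the case of deeper networks. \emph{For which networks can \eqref{eq:goal} be solved in polynomial time? How large must $\gamma$ be?}

Some restriction is needed. It is NP-hard to decide whether a bias-free two-layer ReLU network takes a positive value~\cite{FGS}. Such a network is positively homogeneous, so solving \eqref{eq:goal} is NP-hard for every $\gamma$. These instances rely on cancellation between positive and negative output weights. We therefore study \emph{convex networks}~\cite{AXK}, in which weights on the input are arbitrary and weights on hidden units are nonnegative. With two layers and ReLU units, this is the optimization problem of \cite[Section 7]{ADV} without its concave term.

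\medskip\noindent\textbf{Our Contributions}

\smallskip\noindent\textbf{Provable Attacks at Every Depth.}
For convex networks with $L$ hidden layers, arbitrary width, skip connections and max-pooling, we solve \eqref{eq:goal} in deterministic polynomial time with
\[
\gamma=3\sqrt L\,n^{1/4}\ \text{ for }\ell_2,\qquad\qquad \gamma=8L\,(Qn)^{1/3}\ \text{ for }\ell_\infty
\]
(Theorem~\ref{thm:alg}). Here $Q\in[1,\sqrt n]$ measures how uneven the nonzero entries of the neurons' gradients are. It is a constant for two-layer networks with bounded integer weights. For comparison, an algorithm that treats a convex function as a black box must lose about $\sqrt n$ in both norms.

\smallskip\noindent\textbf{Matching Computational Hardness.}
Our main result is that both exponents are optimal in the worst case. Under the randomized Exponential Time Hypothesis (ETH), no polynomial time algorithm achieves $n^{1/4-\eps}$ for $\ell_2$ or $n^{1/3-\eps}$ for $\ell_\infty$, even when $L=1$ and $Q\le2$ (Theorem~\ref{thm:eth}). In particular, no efficiently solvable SDP improves the exponents of our list of directions. The proof rests on an agreement test whose soundness nearly equals the fraction of the proof that one local view covers. It also settles the approximability of the Euclidean radius of a Minkowski sum of finite sets (Corollary~\ref{cor:sum}).

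\smallskip\noindent\textbf{Two-Layer Networks without Pooling.}
For plain ReLU networks of width below $n^2$ with all output weights equal to one, the planted clique conjecture rules out $n^{1/4-\eps}$ in both norms (Theorem~\ref{thm:pc}). This is tight for $\ell_2$. Under that conjecture, the SDP attack of \cite{ADV} has no polylogarithmic guarantee even when its concave term is absent.

\smallskip\noindent\textbf{Paper Outline.}
Sections~\ref{sec:related} and~\ref{sec:model} cover earlier work and definitions. Section~\ref{sec:alg} gives the algorithm, and Sections~\ref{sec:eth} and~\ref{sec:pc} give the lower bounds. Section~\ref{sec:future} lists the cases that we do not settle.

\section{Related Work}\label{sec:related}

Exact verification of ReLU networks is NP-hard~\cite{Katz}. Weng et al.~\cite{Weng} proved logarithmic hardness for the smallest $\ell_1$ adversarial perturbation, and the result of Froese, Grillo and Skutella~\cite{FGS} quoted above excludes every factor. Convex relaxations~\cite{RSL,WK} give sound certificates with no bound on the radius they lose. Constant factors are known for an input-independent Lipschitz bound of two-layer networks~\cite{WPJ}, but such a bound does not produce adversarial examples.

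For convex networks, Pfrommer et al.~\cite{PAPS} certify inputs with $f(x)>0$, where the adversary minimizes a convex function. We treat the other side. Dewasurendra and Jayawardhana~\cite{DJ} prove hardness results for Lipschitz constants of convex networks through the radius of a zonotope, a quantity that has a constant factor approximation~\cite{Nes}. For a black-box convex function, \eqref{eq:goal} contains the estimation of the $\ell_2$ or $\ell_1$ radius of a convex body from an oracle. The best factor there is $\Theta(\sqrt{n/\log n})$~\cite{BGK,KN}. We know of no earlier tight bound for \eqref{eq:goal} on a class of convex networks.

Several of our tools come from elsewhere. Rows of a matrix are used as test directions for sparse PCA~\cite{CPR} and for $p\to q$ norms~\cite{GMU}. We also recall recent work of Hopkins and Tiegel that uses directions built from rows to obtain dimension-dependent factors for $2\to q$ norms. The two-layer $\ell_2$ case of our algorithm is close to these methods. Lemma~\ref{lem:switch} adapts the performance difference lemma of Kakade and Langford~\cite{KL}. The ETH reduction combines birthday repetition~\cite{AIM,Man}, the container method of Kleitman and Winston~\cite{KW}, and the sampling argument behind margin bounds~\cite{SFBL}. The planted clique reduction follows the link to sparse PCA~\cite{BR} and uses products of adjacency entries, as in the parity tensor of Frieze and Kannan~\cite{FK}.

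\section{Model and Preliminaries}\label{sec:model}

Throughout, $p\in\{2,\infty\}$, the dual norm of $\|\cdot\|_p$ is $\|\cdot\|_*$, and $\log$ has base two.

\begin{definition}[Convex network]
A convex network on $\R^n$ has units arranged in hidden layers $1,\dots,L$. Unit $j$ has a finite set $C_j$ of \emph{pieces} and computes
\[
h_j(x)=\max_{c\in C_j}\Big[\ip{w_{j,c},x}+b_{j,c}+\sum_i v_{j,c,i}\,h_i(x)\Big],
\]
where $i$ ranges over units in earlier layers and $v_{j,c,i}\ge0$. The output is $f(x)=\ip{w_0,x}+b_0+\sum_jv_jh_j(x)$ with $v_j\ge0$. The \emph{size} is $m=\sum_j|C_j|$. A \emph{two-layer} network is one with $L=1$.
\end{definition}

A ReLU has two pieces, one of which is zero. A max-pool of $k$ ReLUs is a single unit with $k+1$ pieces. All parameters are rational, and polynomial time refers to the length of the whole instance.

\begin{definition}[Attacks and the gap problem]
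A \emph{$\gamma$-attack} in $\ell_p$ is an algorithm that maps $(f,x,\delta)$ to a vector $\hat z$ satisfying \eqref{eq:goal} for the norm $\|\cdot\|_p$. In the problem $\Gap_p(\gamma)$ one is given $(f,x,\delta)$ with $f(x)<0$ and must distinguish:
\begin{itemize}
\item \textsc{Yes}: $f(x+z)\ge0$ for some $z$ with $\|z\|_p\le\delta$.
\item \textsc{No}: $f(x+z)<0$ for all $z$ with $\|z\|_p\le\gamma\delta$.
\end{itemize}
\end{definition}

A $\gamma$-attack solves $\Gap_p(\gamma)$. We give algorithms for the first task and lower bounds for the second. Inputs with $f(x)\ge0$ need no new method, since attacking them is a convex program.

\paragraph{Selections and Switching Vectors.}
A \emph{selection} $\pi$ chooses a piece $\pi(j)$ of each unit. Replacing each maximum by the chosen piece gives affine functions $h_j^\pi$ and $f^\pi$. The weights on hidden units are nonnegative, so $h_j^\pi\le h_j$ and $f^\pi\le f$ everywhere. Equality holds at a point where $\pi$ is \emph{active}, meaning that every chosen piece attains its maximum there.

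Fix the input $x$ and a selection $\pi^\circ$ that is active at $x$, and put $g=\nabla f^{\pi^\circ}$. For each piece, define the \emph{switching vector} $a_{j,c}$ and the number $\beta_{j,c}$ by the following identity in $z$:
\[
\ip{w_{j,c},x+z}+b_{j,c}+\sum_iv_{j,c,i}h_i^{\pi^\circ}(x+z)-h_j^{\pi^\circ}(x+z)=\ip{a_{j,c},z}-\beta_{j,c}.
\]
Taking $z=0$ shows that $\beta_{j,c}\ge0$. For a ReLU, the switching vector of the unselected piece is the gradient of its pre-activation, up to sign.

\begin{definition}[Spikiness]
The spikiness $Q$ is the maximum of $\|a\|_1\|a\|_\infty/\|a\|_2^2$ over the nonzero switching vectors $a$, and is $1$ if there are none.
\end{definition}

The spikiness can be computed in polynomial time, and $1\le Q\le\sqrt n$. Suppose $L=1$ and the $w_{j,c}$ have integer entries of absolute value at most $W$. Then every switching vector satisfies $\|a\|_1\le\|a\|_2^2$ and $\|a\|_\infty\le2W$, so $Q\le2W$ at every input.

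\paragraph{A Note about the Assumptions.}
Randomized ETH states that for some $c>0$, no bounded-error randomized algorithm solves 3SAT on $N$ variables in time $2^{cN}$. By sparsification~\cite{IPZ}, we may let $N$ count clauses instead. The planted clique conjecture is used only in Section~\ref{sec:pc}. It states that for every $\eta>0$, no randomized polynomial time algorithm distinguishes, with success probability $2/3$ on each distribution, $G(N,1/2)$ from the same graph with a clique added on $\lceil N^{1/2-\eta}\rceil$ random vertices.

\section{Finding Adversarial Examples using Switching Vectors}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Convex networks with $L$ hidden layers admit a deterministic polynomial time $\gamma$-attack, with $\gamma=3\sqrt L\,n^{1/4}$ in $\ell_2$ and $\gamma=8L(Qn)^{1/3}$ in $\ell_\infty$. After computing the switching vectors, the attack evaluates $f$ at $O(m+n^2)$ points.
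\end{theorem}

The algorithm is in Figure~\ref{fig:alg}. It uses a $4$-wise independent family $\mathcal S$ of $O(n^2)$ vectors in $\{\pm1\}^n$~\cite{ABI}. For uniform $s\in\mathcal S$ we have $\E\ip{a,s}^2=\|a\|_2^2$ and $\E\ip{a,s}^4\le3\|a\|_2^4$. H\"older's inequality then gives
\begin{equation}\label{eq:khin}
\E_s|\ip{a,s}|\ge\|a\|_2/\sqrt3 .
\end{equation}

\begin{figure}[h]
\centering
\fbox{\parbox{0.95\textwidth}{
\begin{enumerate}
\item Compute a selection active at $x$, its gradient $g$, and the switching vectors.
\item Let $Z$ consist of the following vectors and their negatives: a unit vector of $\ell_p$ maximizing $\ip{g,\cdot}$; the vector $a/\|a\|_p$ for each nonzero switching vector $a$; and the vector $s/\|s\|_p$ for each $s\in\mathcal S$.
\item Return the vector $\hat z\in\gamma\delta Z$ that maximizes $f(x+\hat z)$.
\end{enumerate}}}
\caption{The attack for convex networks.}\label{fig:alg}
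\end{figure}

The idea is to look at the units that an optimal perturbation switches. If their switching vectors are well aligned, one of these vectors is a good direction. If they are not, the optimum gains little over a sign vector. The next lemma lets us argue in this way at any depth.

\begin{lemma}\label{lem:switch}
Let $\pi^*$ be any selection, and write $a_j=a_{j,\pi^*(j)}$. There are numbers $\lambda_j\ge0$ and $B\ge0$ such that, with $\bar a=g+\sum_j\lambda_ja_j$, for every $z$ and every layer $t$,
\begin{align}
f^{\pi^*}(x+z)&=f(x)-B+\ip{\bar a,z},\label{eq:sw1}\\
f(x+z)+f(x-z)&\ge2\big(f(x)-B\big)+\sum_{j\text{ in layer }t}\lambda_j|\ip{a_j,z}|.\label{eq:sw2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $z^*$ be optimal at radius $\delta$, and apply Lemma~\ref{lem:switch} to a selection $\pi^*$ that is active at $x+z^*$. Define $\tau$ by $f(x+\hat z)=f(x)-B+\gamma\delta\tau$. By \eqref{eq:sw1}, $f(x+z^*)\le f(x)-B+\delta\|\bar a\|_*$. It therefore suffices to prove $\|\bar a\|_*\le\gamma\tau$.

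Apply $f\ge f^{\pi^\circ}$, $f\ge f^{\pi^*}$ and \eqref{eq:sw2} to the perturbations in $\gamma\delta Z$, and sum the last inequality over the layers. This gives, for all $z\in Z$,
\begin{equation}\label{eq:probe}
\|g\|_*\le\tau,\qquad \ip{\bar a,z}\le\tau,\qquad \sum_j\lambda_j|\ip{a_j,z}|\le2L\tau .
\end{equation}
Put $S=\sum_j\lambda_j\|a_j\|_2$. Averaging the third bound over the sign vectors and using \eqref{eq:khin}, we get $S\le2\sqrt3\,Ln^{1/p}\tau$.

\emph{The case $p=2$.} The directions of $g$ and of the $a_j$ belong to $Z$. Hence
\[
\|\bar a\|_2^2=\ip{\bar a,g}+\sum_j\lambda_j\ip{\bar a,a_j}\le(\|g\|_2+S)\tau\le(1+2\sqrt3)L\sqrt n\,\tau^2\le\gamma^2\tau^2 .
\]

\emph{The case $p=\infty$.} Let $\theta=(Qn)^{1/3}$ and $I=\{j:\|a_j\|_1>\theta\|a_j\|_2\}$. Units outside $I$ contribute at most $\theta S$ to $\|\bar a\|_1$. For $i\in I$, the definition of $Q$ gives $\|a_i\|_\infty\le Q\|a_i\|_2/\theta$. Using \eqref{eq:probe} with $z=a_i/\|a_i\|_\infty$,
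\[
\Big\|\sum_{i\in I}\lambda_ia_i\Big\|_1^2\le n\sum_{i\in I}\lambda_i\sum_{j\in I}\lambda_j|\ip{a_j,a_i}|\le 2nL\tau\sum_{i\in I}\lambda_i\|a_i\|_\infty\le2L\tau S\theta^2\le 7L^2\theta^2\tau^2 .
\]
Thus $\|\bar a\|_1\le(1+2\sqrt3+\sqrt7)L\theta\tau\le\gamma\tau$.

Both calculations in fact give $\|\bar a\|_*\le0.9\gamma\tau$. So the roots in the algorithm may be replaced by rational approximations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Write $\beta_j=\beta_{j,\pi^*(j)}$. Let $\pi_t$ agree with $\pi^\circ$ in layers $1,\dots,t$ and with $\pi^*$ above. With the pieces above layer $t$ fixed in this way, the output is an affine function of the input and of the values of the units in layers $1,\dots,t$. For $j$ in layer $t$, let $\lambda_j\ge0$ be the coefficient of unit $j$.

Units in one layer do not feed one another. So if we start from $\pi_t$ and switch a subset $J$ of layer $t$ to the pieces of $\pi^*$, the output at $x+z$ changes by $\sum_{j\in J}\lambda_j(\ip{a_j,z}-\beta_j)$. Switching the whole layer gives $\pi_{t-1}$. By downward induction from $\pi_L=\pi^\circ$, the output after switching $J$ is
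\begin{equation}\label{eq:hybrid}
f(x)+\ip{g,z}+\sum_{j\in J\text{ or above layer }t}\lambda_j\big(\ip{a_j,z}-\beta_j\big).
\end{equation}
Put $B=\sum_j\lambda_j\beta_j\ge0$. Taking $t=1$ and $J$ the whole layer proves \eqref{eq:sw1}.

Expression \eqref{eq:hybrid} is always at most $f(x+z)$. Use it at $z$ with $J$ the units of layer $t$ that have $\ip{a_j,z}>0$, and at $-z$ with $J$ those that have $\ip{a_j,z}<0$. On adding the two bounds, all other linear terms cancel, and \eqref{eq:sw2} follows.
\end{proof}

\section{Computational Intractability of Better Attacks}\label{sec:eth}

\begin{theorem}[Hardness]\label{thm:eth}
Assume randomized ETH and fix $\eps\in(0,1/4)$. Neither $\Gap_2(n^{1/4-\eps})$ nor $\Gap_\infty(n^{1/3-\eps})$ has a randomized polynomial time algorithm for two-layer convex networks. This holds even if every unit is a max-pool of ReLUs with weights in $\{0,\pm1\}$ and the size is at most $2^{(\log n)^{O(1/\eps)}}$.
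\end{theorem}

We start from a standard form of the nearly linear PCP theorem.

\begin{fact}[\cite{BS,Din}]\label{fact:pcp}
There are constants $\Delta,\kappa>0$, a finite alphabet $\Sigma$, and a polynomial time map from 3CNF formulas with $N$ clauses to constraint graphs with the following properties. The graph is loopless, has $M\le N(\log N)^{O(1)}$ vertices and has maximum degree at most $\Delta$. Each edge constrains the pair of symbols from $\Sigma$ at its ends. If the formula is satisfiable, some assignment satisfies all edges. Otherwise every assignment violates at least $\kappa M$ edges.
\end{fact}

After adding isolated vertices and dividing $\kappa$ by four, we may assume that $M=q^2$ with $q$ a power of two. All asymptotics below are as $q\to\infty$. Place the vertices on the plane $\mathbb F_q^2$ by a uniformly random bijection. A \emph{line} means one of the $q^2$ non-vertical lines. Set
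\[
\eta=\eps/3,\qquad d=\lceil q^{1-\eta}\rceil,\qquad u=\lceil q^\eta\rceil,\qquad \rho=\binom du\Big/\binom{q^2}u=q^{-(1+\eta+o(1))u}.
\]
A \emph{view} $T$ is a set of $d$ lines, and a \emph{query} $U$ is a set of $u$ lines. If either one is fixed and the other is uniform, then $\Pr[U\subseteq T]=\rho$.

An assignment to the points covered by $T$ is \emph{valid} if it satisfies every edge with both ends covered. A \emph{strategy} chooses for each view $T$ either a valid assignment $\alpha_T$ or the symbol $\alpha_T=\bot$. For an assignment $\xi$ to the points covered by $U$, let
\[
P_U(\xi)=\Pr_{T\supseteq U}\big[\alpha_T\ne\bot\text{ and }\alpha_T|_U=\xi\big].
\]
The strategy that restricts one satisfying assignment has $\|P_U\|_2=1$ for every $U$. Our key lemma shows that in the unsatisfiable case the average of this quantity drops almost to $\rho$, the fraction of queries inside a single view. This is what makes the final exponents tight.

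\begin{lemma}\label{lem:agree}
Suppose the formula is unsatisfiable. With probability $1-o(1)$ over the placement, every strategy has $\E_U\|P_U\|_2\le\rho^{1-5\eta}$.
\end{lemma}

\begin{figure}[h]
\centering
\fbox{\parbox{0.95\textwidth}{
\begin{enumerate}
\item Set $n=\lceil1/\rho\rceil^2$ if $p=2$, and $n=\lceil1/\rho\rceil^3$ if $p=\infty$.
\item Draw $n$ independent copies $\omega_1,\dots,\omega_n$ of $\omega=(U,\chi)$. Here $U$ is a uniform query, and $\chi$ is a uniformly random function from the assignments to the points covered by $U$ to $\{\pm1\}$.
\item For each view $T$ and valid $\alpha$, let $\phi_{T,\alpha}(\omega)=\chi(\alpha|_U)$ if $U\subseteq T$, and $0$ otherwise. Let $\phi_{T,\bot}=0$. Put $w_{T,\alpha}=(\phi_{T,\alpha}(\omega_i))_{i\le n}$.
\item Output $x=0$, $\delta=n^{1/p}$ and $f=F-1$, where
\[
F(z)=\frac1{\rho n}\,\E_T\max\Big\{0,\ \max_{\alpha\text{ valid for }T}\ip{w_{T,\alpha},z}\Big\}.
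\]
\end{enumerate}}}
\caption{The reduction. The network has one unit for each view.}\label{fig:red}
\end{figure}

The reduction is in Figure~\ref{fig:red}. The network has size $m\le q^{2d}(|\Sigma|^{dq}+1)=2^{O(q^{2-\eta})}$. To each strategy we associate the function
\[
Y(\omega)=\frac1\rho\,\E_T\,\phi_{T,\alpha_T}(\omega)=\sum_\xi P_U(\xi)\chi(\xi)\ \in[-1,1].
\]
The second lemma says that $n$ samples control all of these functions at once.

\begin{lemma}\label{lem:sample}
Fix the placement, and let $R^2=\log m\log n/(\rho n)$. With probability $1-o(1)$ over $\omega_1,\dots,\omega_n$, every strategy and every power of two $t\in[1/n,1]$ satisfy
\[
\tfrac1n\,\#\{i:|Y(\omega_i)|\ge t\}\le2\Pr_\omega\big[|Y(\omega)|\ge t/2\big]+O(R^2/t^2).
\]
\end{lemma}

We first deduce the theorem and then prove Lemma~\ref{lem:agree}. The proof of Lemma~\ref{lem:sample} is in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
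We have $q^\eta\le\log n=O(q^\eta\log q)$, so $\log m\le(\log n)^{O(1/\eta)}$. The reduction, including the tables of the functions $\chi$, takes time $2^{O(q^{2-\eta})}$. Any polynomial in this quantity is $2^{O(M^{1-\eta/2})}=2^{o(N)}$. It remains to check the two cases.

\smallskip\noindent\textbf{YES Case.}
Let $\alpha^*$ satisfy all edges. Write $\omega_i=(U_i,\chi_i)$ and put $z_i=\chi_i(\alpha^*|_{U_i})$, so that $\|z\|_p=\delta$. The piece of unit $T$ given by the restriction of $\alpha^*$ has value $\#\{i:U_i\subseteq T\}$. The average of this value over $T$ is $\rho n$. Hence $f(z)\ge0$.

\smallskip\noindent\textbf{NO Case.}
With probability $1-o(1)$, the conclusions of both lemmas hold. Choosing a piece of each unit is the same as choosing a strategy, so
\begin{equation}\label{eq:dual}
F(z)=\max_{\text{strategies}}\ \frac1n\sum_iz_iY(\omega_i).
\end{equation}
Fix a strategy. Since $\E_\chi Y^2=\|P_U\|_2^2$, Lemma~\ref{lem:agree} gives $\E_\omega|Y|\le\rho^{1-5\eta}$. Let $\nu(t)$ be the fraction of indices with $|Y(\omega_i)|\ge t$. By Markov's inequality and Lemma~\ref{lem:sample},
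\[
\nu(t)\le4\rho^{1-5\eta}/t+O(R^2/t^2).
\]
In the sums below, $t$ ranges over the powers of two in $[R,1]$.

If $p=\infty$, then $R=\rho^{1-o(1)}$, and
\[
\frac1n\sum_i|Y(\omega_i)|\le2R+\sum_t2t\,\nu(t)=O(R+\rho^{1-5\eta}\log n)\le\rho^{1-6\eta}.
\]
For $\|z\|_\infty\le n^{1/3-\eps}$, equation \eqref{eq:dual} now gives $F(z)=O(\rho^{3\eps-6\eta})=O(\rho^\eps)<1$.

If $p=2$, then $R^2=\rho^{1-o(1)}$, and
\[
\frac1n\sum_iY(\omega_i)^2\le4R^2+\sum_t4t^2\nu(t)=O(R^2\log n+\rho^{1-5\eta})\le\rho^{1-6\eta}.
\]
For $\|z\|_2\le n^{1/4-\eps}\sqrt n$, Cauchy--Schwarz gives $F(z)=O(\rho^{2\eps-3\eta})=O(\rho^\eps)<1$.
\end{proof}

\paragraph{Soundness of the Agreement Test.}
For the two claims below, assume that every assignment violates at least $\kappa q^2$ edges. We need one property of the placement:
\begin{equation}\label{eq:place}
\text{the union of any two lines contains both ends of at most $2\Delta\log q$ edges.}
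\end{equation}
To see that it holds with probability $1-o(1)$, split the edges into $2\Delta$ matchings and put $r=\log q$. Fix a matching and two lines. The probability that some $r$ edges of the matching lie inside the union is at most $\binom{q^2}{r}(2/q)^{2r}\le4^r/r!=q^{-\omega(1)}$. A union bound gives \eqref{eq:place}, which we now assume.

A \emph{labeled line} is a pair $(\ell,\alpha)$ with $\alpha:\ell\to\Sigma$. We say that $\ell$ \emph{carries} it. Two labeled lines $(\ell,\alpha)$ and $(\ell',\alpha')$, possibly equal, \emph{conflict} if some edge with ends $y\in\ell$ and $y'\in\ell'$ is violated by the symbols $\alpha(y),\alpha'(y')$. Let $K=\lceil32|\Sigma|^2\Delta/\kappa\rceil$.

\begin{claim}\label{cl:super}
Let $X$ be a nonempty set of labeled lines. Either some $Kq$ lines carry at least half of $X$, or some member of $X$ conflicts with at least $|X|/(K\log q)$ members.
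\end{claim}

\begin{proof}
Suppose the first alternative fails. Delete the members carried by the $Kq$ most loaded lines. The remaining set $X'$ has $|X'|\ge|X|/2$, and each line carries at most a $1/(Kq)$ fraction of it.

Draw two independent uniform members of $X'$, with lines $\ell$ and $\ell'$, and let $\mu(y)=\Pr[y\in\ell]$. Then $\sum_y\mu(y)=q$. Distinct lines share at most one point, so $\sum_y\mu(y)^2=\E|\ell\cap\ell'|\le1+1/K$. Therefore
\[
\sum_y\big(\mu(y)-1/q\big)^2\le1/K .
\]
Thus at most $4q^2/K$ points have $\mu(y)<1/(2q)$, and they touch at most $\kappa q^2/2$ edges.

Give each point the symbol that members of $X'$ assign to it most often. This assignment violates at least $\kappa q^2/2$ edges whose ends both have $\mu\ge1/(2q)$. Orient these edges arbitrarily. Say that $(y,y')$ is \emph{exposed} if the first random member gives $y$ its most frequent symbol and the second does the same for $y'$. Each edge is exposed with probability at least $(2q|\Sigma|)^{-2}$, so the expected number of exposed edges is at least $\kappa/(8|\Sigma|^2)$.

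By \eqref{eq:place}, this number never exceeds $2\Delta\log q$. The two members therefore conflict with probability at least $\kappa/(16|\Sigma|^2\Delta\log q)$. Averaging over the first member and using $|X'|\ge|X|/2$ proves the claim.
\end{proof}

\begin{claim}\label{cl:cont}
Let $X$ be a set of at most $2^H$ labeled lines, where $H\ge1$. There is a family of $2^{O(H^2\log q)}$ \emph{containers}, each a set of $O(Hq)$ lines, such that the lines of every conflict-free subset of $X$ lie in one container.
\end{claim}

\begin{proof}
Given a conflict-free $I\subseteq X$, start with $X'=X$ and an empty container. Repeat the following until $X'$ is empty, making all choices by a fixed rule that depends only on $X'$.
\begin{enumerate}
\item If some $Kq$ lines carry at least half of $X'$, add these lines to the container and delete the members they carry.
\item Otherwise take a member $e$ that conflicts with at least $|X'|/(K\log q)$ members of $X'$, using Claim~\ref{cl:super}. If $e\notin I$, delete $e$. If $e\in I$, \emph{record} $e$, add its line to the container, and delete $e$ and all members that conflict with it.
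\end{enumerate}
A member of $I$ is deleted only when its line is in the container. The first step halves $|X'|$, so it occurs at most $H+1$ times. Each recording multiplies $|X'|$ by at most $1-1/(K\log q)$, so there are $O(H\log q)$ recordings. Hence the container has $O(Hq)$ lines.

The recorded set determines the whole run, since an examined member lies in $I$ exactly when it is recorded. There are at most $(|X|+1)^{O(H\log q)}$ recorded sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Fix a strategy. Call $\xi$ \emph{heavy} for $U$ if $P_U(\xi)\ge\rho^2$. The other entries of $P_U$ form a vector of $\ell_2$ norm at most $\rho$. Bounding the $\ell_2$ norm of the heavy entries by their sum,
\begin{equation}\label{eq:heavy}
\E_U\|P_U\|_2\le\rho+\Pr_{T,\ U\subseteq T}\big[\alpha_T\ne\bot\text{ and }\alpha_T|_U\text{ is heavy for }U\big].
\end{equation}
Let $X$ consist of all labeled lines $(\ell,\xi|_\ell)$, where $U$ is a query, $\ell\in U$, and $\xi$ is heavy for $U$. Then $|X|\le uq^{2u}\rho^{-2}$, so Claim~\ref{cl:cont} applies with $H=O(q^\eta\log q)$.

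For a view $T$, let $I_T$ be the set of lines $\ell\in T$ with $(\ell,\alpha_T|_\ell)\in X$. Take $I_T=\emptyset$ if $\alpha_T=\bot$. The event in \eqref{eq:heavy} forces $U\subseteq I_T$, so its probability is at most $\E_T(|I_T|/d)^u$. The restrictions of a valid assignment do not conflict, so $I_T$ lies in a container.

Put $k=\lceil q^{3\eta}\rceil$. A fixed container $C$ has $d|C|/q^2=O(\log q)$, and hence
\[
\Pr_T\big[|T\cap C|\ge k\big]\le\binom dk\Big(\frac{|C|}{q^2}\Big)^k\le\Big(\frac{O(\log q)}k\Big)^k\le2^{-k}.
\]
There are $2^{O(q^{2\eta}\log^3q)}$ containers, so $\Pr_T[|I_T|\ge k]\le2^{-k/2}\le\rho$. Altogether,
\[
\E_U\|P_U\|_2\le2\rho+(k/d)^u=2\rho+q^{-(1-4\eta-o(1))u}\le\rho^{1-5\eta}.
\]
The last step uses $(1+\eta)(1-5\eta)<1-4\eta$.
\end{proof}

\paragraph{A Consequence for Minkowski Sums.}
The same results settle a basic geometric problem.

\begin{corollary}\label{cor:sum}
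Given finite sets $A_1,\dots,A_k\subset\mathbb Q^n$, consider choosing one vector from each set so as to maximize the Euclidean length of the sum. This problem has a polynomial time $3n^{1/4}$-approximation. Under randomized ETH, it has no polynomial time $n^{1/4-\eps}$-approximation for any $\eps\in(0,1/4)$.
\end{corollary}

\begin{proof}
The optimum equals $\max_{\|z\|_2\le1}F(z)$ for the two-layer convex network $F(z)=\sum_j\max_{a\in A_j}\ip{a,z}$. Run Theorem~\ref{thm:alg} at $x=0$ with $\delta=1$. The vectors that are active at $\hat z$ have a sum of length at least $F(\hat z)/\gamma$. Conversely, the function $F$ in Figure~\ref{fig:red} has this form.
\end{proof}

\section{Two-Layer ReLU Networks without Pooling}\label{sec:pc}

Pooling ensures that each view contributes only one assignment. We can remove it, and reduce the width to quadratic, under an average-case assumption.

\begin{theorem}\label{thm:pc}
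Assume the planted clique conjecture, and fix $\eps\in(0,1/4)$ and $p\in\{2,\infty\}$. Then $\Gap_p(n^{1/4-\eps})$ has no randomized polynomial time algorithm for two-layer networks with fewer than $n^2$ ReLUs and all output weights equal to one.
\end{theorem}

We use the restricted isometry property of bounded orthonormal systems.

\begin{fact}[{\cite{RV}; \cite[Theorem 12.31]{FR}}]\label{fact:rip}
There is a constant $C$ with the following property. Let $\psi_1,\dots,\psi_m$ be orthonormal functions on a probability space, bounded by $1$ in absolute value. Let $w_j\in\R^n$ list the values of $\psi_j$ at the same $n$ independent samples. If $n\ge Cs\log^4m$, then with probability tending to $1$ as $m\to\infty$, every matrix formed from at most $s$ of the $w_j$ has operator norm at most $\sqrt{2n}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:pc}]
Use the conjecture with $\eta=\eps/2$. Given a graph on $N$ vertices, let $n$ be the largest power of four with $2n\le N$. Let $G\in\{\pm1\}^{n\times n}$ be the adjacency matrix between two fixed disjoint sets of $n$ vertices, with $+1$ denoting an edge. Put $k=\lfloor N^{1/2-\eta}/16\rfloor$ and $s=\binom k2$. For $i<j$, let $w_{ij}$ be the entrywise product of rows $i$ and $j$ of $G$. Take $x=0$ and
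\[
f(z)=\sum_{i<j}\max\{0,\ip{w_{ij},z}-k/2\}-sk/2 .
\]

\noindent\textbf{YES Case.}
If a clique is planted, then with probability $1-o(1)$ it gives a $k\times k$ block of ones in $G$. Let $z^*$ be the indicator vector of the columns of this block. At least $s$ neurons have $\ip{w_{ij},z^*}=k$. So $f(z^*)\ge0$, while $\|z^*\|_2=\sqrt k$.

\smallskip\noindent\textbf{NO Case.}
Otherwise the columns of $G$ are independent and uniform in $\{\pm1\}^n$. The functions $y\mapsto y_iy_j$ are orthonormal and $s=O(n^{1-2\eta})$, so the conclusion of Fact~\ref{fact:rip} holds with probability $1-o(1)$. Let $r=k\sqrt{s/(8n)}$, and suppose $\|z\|_2<r$. Over any set of at most $s$ neurons,
\[
\sum\ip{w_{ij},z}^2\le2n\|z\|_2^2<sk^2/4 .
\]
Hence fewer than $s$ neurons have positive output. By Cauchy--Schwarz, their outputs sum to less than $sk/2$. So $f(z)<0$.

\smallskip
The ratio of the two radii is $r/\sqrt k=\Omega(n^{1/4-3\eta/2})$, which proves the case $p=2$.

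For $p=\infty$, replace each $w_{ij}$ by $Vw_{ij}$. Here $V$ is the orthogonal matrix obtained by multiplying the columns of a normalized Hadamard matrix by independent random signs. By Hoeffding's inequality, $\|Vz^*\|_\infty\le2\sqrt{k\ln n/n}$ with probability $1-o(1)$. In the NO case, the new network is negative whenever $\|z\|_\infty<r/\sqrt n$. The ratio therefore falls only by a factor $2\sqrt{\ln n}$.
\end{proof}

\section{Future Directions}\label{sec:future}

For $\ell_2$, the exponent is now determined at every fixed depth, under the stated assumptions. Two cases remain open for $\ell_\infty$. With no bound on the spikiness, we only show that the exponent lies between $1/3$ and $1/2$. With bounded spikiness and no pooling, we only show that it lies between $1/4$ and $1/3$.

Our ETH instances have quasi-polynomial size, and it would be interesting to obtain the same exponents from a worst-case assumption at polynomial size. We also do not know the right dependence on the depth. Finally, unrestricted negative output weights make every factor NP-hard, but a useful guarantee may survive when the cancellation that they cause is limited.

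\appendix
\section{Proof of Lemma~\ref{lem:sample}}\label{app}

Fix $t$, and let $k=\lceil C\log n/(\rho t^2)\rceil$ for a large constant $C$. Let $\mathcal Y$ be the family of functions
\[
\widetilde Y=\frac1{\rho k}\sum_{r=1}^k\phi_{T_r,\alpha_r},
\]
where each $(T_r,\alpha_r)$ is a piece of the network, possibly a zero piece. This family has at most $m^k$ members and does not depend on $\omega_1,\dots,\omega_n$.

A binomial variable $X$ satisfies $\E e^X\le e^{2\E X}$, so $\Pr[X\ge2\E X+y]\le e^{-y}$. Take $y=k\ln m+\ln n$ and apply a union bound. With probability at least $1-1/n$, every $\widetilde Y\in\mathcal Y$ satisfies
\begin{equation}\label{eq:net}
\#\{i:|\widetilde Y(\omega_i)|\ge3t/4\}\le2n\Pr_\omega\big[|\widetilde Y(\omega)|\ge3t/4\big]+y .
\end{equation}

Fix samples for which \eqref{eq:net} holds, and fix any strategy. Draw $T_1,\dots,T_k$ independently and uniformly, and set $\alpha_r=\alpha_{T_r}$. For each fixed $\omega$, the variables $\phi_{T_r,\alpha_r}(\omega)/\rho$ have mean $Y(\omega)$, absolute value at most $1/\rho$, and second moment at most $1/\rho$. Bernstein's inequality gives
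\[
\Pr\big[|\widetilde Y(\omega)-Y(\omega)|>t/4\big]\le2e^{-\Omega(k\rho t^2)}\le n^{-3}.
\]
By a union bound and Markov's inequality, some $\widetilde Y\in\mathcal Y$ is within $t/4$ of $Y$ both at all $n$ samples and outside a set of $\omega$ of probability at most $1/n$. Applying \eqref{eq:net} to this function,
\[
\#\{i:|Y(\omega_i)|\ge t\}\le2n\Pr_\omega\big[|Y(\omega)|\ge t/2\big]+2+y .
\]
Finally, $(2+y)/n=O(R^2/t^2)$. A union bound over the $O(\log n)$ values of $t$ completes the proof. \qed

\end{document}
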